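# An elementary proof of the generalization bound for fractional polynomial models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei, Ding and Ding (2014) showed that a structural risk of Schwarz type balances the estimation and approximation errors of fractional polynomial models. We give a short, self-contained proof for least squares regression with bounded outputs, inputs in a compact interval of positive numbers, bounded exponents and ℓ¹-bounded coefficients. Both errors are controlled by one telescoping identity, which expresses the monotonicity of $x^t$ in $t$. The proof uses no pseudo-dimension, packing theorem, symmetrization or quoted concentration inequality. It gives an oracle inequality, in expectation and with high probability, for any prescribed leading constant above one. For $n$ terms and $l$ examples, the required penalty has order $n\log l/l$ and depends on the range of the exponents only through a uniform bound on the functions.

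*Keywords:* Learning theory; Fractional polynomial; Model selection; Oracle inequality; Approximation theory

## 1. Introduction

A regression model fitted to $l$ noisy examples can predict poorly for two reasons. Its class may contain no good approximation to the target, or the sample may be too small to identify one. Structural risk minimization (SRM) deals with both by charging each class a penalty for its size. The procedure is justified by an oracle inequality, which compares the selected model with the best compromise between approximation error and penalty.

There are several ways to prove such an inequality for nonlinear classes. Barron (1991, 1994) minimized over a grid of parameters. This is elementary, but the size of the grid brings the Lipschitz constant of the parametrization into the penalty. Krzyżak and Linder (1998) avoided this dependence by using random covering numbers; see also Györfi, Kohler, Krzyżak, and Walk (2002, Chapters 11–12). That approach typically takes three steps:

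1. bound a combinatorial dimension of the class;
2. convert the bound into covering numbers by a packing theorem (Haussler, 1992);
3. apply a uniform relative deviation inequality, proved by symmetrization (Lee, Bartlett, & Williamson, 1996).

Lei, Ding, and Ding (2014) studied fractional polynomial models (FPM), that is, sums $\sum_{i=1}^n c_ix^{t_i}$ with adjustable real exponents. They bounded the estimation error through the pseudo-dimension and obtained a linear decay of the approximation error for a dense class of targets. These results lead to their main theorem, which states that a penalty of Schwarz type balances the two errors.

In this paper we prove the SRM bound without the three steps above, for the estimator that minimizes over all admissible real parameters. No Lipschitz constant of the parametrization enters the penalty. The reason is that the curve $t\mapsto x^t$ has length at most $\max x^t$ in $L^1$ of every input distribution. Cutting it into arcs of equal length controls the estimation error. Cutting it into arcs of equal mass, for a measure representing the target, controls the approximation error.

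The individual devices are classical. Quantile brackets for a monotone family come from the proof of the Glivenko–Cantelli theorem (van der Vaart, 1998, Chapter 19). Taking a supremum over a small cell, one observation at a time, goes back to Wald (1949). The closest version of our exponential moment argument is the upper bracketing method of Zhang (2006); see also Balázs, György, and Szepesvári (2016) and Grünwald and Mehta (2017). Splitting into pieces of equal variation is Kahane's method in free knot approximation (see DeVore, 1998). Our contribution is to observe that for FPM these devices suffice and fit together into a short complete proof.

Only the abstract and opening sections of Lei et al. (2014) were available to us. The sample space, hypothesis spaces and constants $B_0,B_1,B$ below are theirs. The squared loss, the target class (4.1) and the form of Theorem 4 are our reading of the results they announce, and we have not compared numerical constants. We therefore prove the theorem for every penalty above an explicit threshold.

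Section 2 fixes the setting. Sections 3 and 4 bound the two errors, Section 5 proves the main theorem, and Section 6 concludes. The pseudo-dimension, which the proof does not need, is computed in an appendix.

## 2. Statement of the problem

Fix $0<a<b$, $T_1<T_2$ and $M,R>0$. Let $\boldsymbol z=(z_1,\dots,z_l)$ be drawn independently from an arbitrary distribution $\rho$ on $[a,b]\times[-R,R]$, and let $z=(x,y)$ denote a generic example. The risk and the empirical risk are

$$\mathcal E(f)=\mathbb E\,(y-f(x))^2,\qquad \mathcal E_{\boldsymbol z}(f)=\frac1l\sum_{i=1}^l(y_i-f(x_i))^2 .$$

The risk is minimized by the target function $f_\rho(x)=\mathbb E[y\mid x]$. The hypothesis spaces are

$$\mathcal H_n=\Big\{\sum_{i=1}^nc_ix^{t_i}\;:\;t_i\in[T_1,T_2],\ \sum_{i=1}^n|c_i|\le M\Big\},\qquad n\ge1 .$$

Put

$$B_0=\max(a^{T_1},a^{T_2},b^{T_1},b^{T_2}),\quad B_1=\max(|\log a|,|\log b|),\quad B=\max(MB_0,R,1).$$

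Then $y$, $f_\rho$ and all members of $\mathcal H_n$ are bounded by $B$ in absolute value.

Fix $\theta\in(0,1)$ and any deterministic penalty satisfying

$$p(n)\ \ge\ \frac{32B^2}{\theta}\cdot\frac{n\log(6l)}{l},\qquad n\ge1. \tag{2.1}$$

Let $\hat f_n$ minimize $\mathcal E_{\boldsymbol z}$ over $\mathcal H_n$. Let $\hat n$ minimize the structural risk $\mathcal E_{\boldsymbol z}(\hat f_n)+p(n)$, and set $\hat f=\hat f_{\hat n}$. The minimizers exist because $\mathcal H_n$ is compact in $\mathcal C[a,b]$ and $p(n)\to\infty$. As usual, they are taken to be measurable. The suprema below are measurable because $\mathcal C[a,b]$ is separable.

Write $L_f(z)=(y-f(x))^2-(y-f_\rho(x))^2$ for the excess loss, and set

$$D(f)=\mathbb EL_f=\mathcal E(f)-\mathcal E(f_\rho)=\mathbb E(f(x)-f_\rho(x))^2,\qquad D_{\boldsymbol z}(f)=\frac1l\sum_{i=1}^lL_f(z_i).$$

The approximation error is $A_n=\min_{f\in\mathcal H_n}D(f)$. For $|f|,|g|\le B$ we have

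$$|L_f|\le4B^2,\qquad |L_f-L_g|\le4B|f-g|,\qquad \mathbb EL_f^2\le16B^2D(f). \tag{2.2}$$

The first inequality holds because both squares lie in $[0,4B^2]$. The second follows from $L_f-L_g=(f-g)(f+g-2y)$, and the third follows from the second with $g=f_\rho$.

Finally, $t\mapsto x^t$ is monotone on $[T_1,T_2]$ with values in $(0,B_0]$. Hence, whenever $x\in[a,b]$ and $T_1\le\tau_0\le\dots\le\tau_k\le T_2$,

$$\sum_{j=1}^k|x^{\tau_j}-x^{\tau_{j-1}}|=|x^{\tau_k}-x^{\tau_0}|\le B_0. \tag{2.3}$$

## 3. Estimation error

We first cover $\mathcal H_n$ by small cells. They depend on $\rho$, but are used only in the analysis.

**Lemma 1.** *The class $\mathcal H_n$ is a union of at most $(11l^2)^n$ nonempty cells $C$ such that*

$$\mathbb E\sup_{g\in C}|g(x)-f(x)|\le 2B/l\qquad\text{for every }f\in C .$$

**Proof.** The function $\varphi(t)=\mathbb E|x^t-x^{T_1}|$ is continuous with values in $[0,B_0]$. By (2.3), $\varphi(t)-\varphi(s)=\mathbb E|x^t-x^s|$ for $s\le t$. Choose $T_1=\tau_0\le\dots\le\tau_l=T_2$ so that $\varphi$ has equal increments. Then $w_j(x)=|x^{\tau_j}-x^{\tau_{j-1}}|$ satisfies $\mathbb Ew_j\le B_0/l$.

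Label an admissible sum $\sum_ic_ix^{t_i}$ by recording three items for each $i$:

- the sign of $c_i$, with zero counted as positive;
- the integer $k_i=\lfloor nl|c_i|/M\rfloor$;
- an index $j_i$ with $t_i\in[\tau_{j_i-1},\tau_{j_i}]$.

A cell consists of the functions that have a representation with a given label. Since $\sum_ik_i\le nl$, the number of labels is at most

$$2^n\binom{nl+n}{n}l^n\le\big(2e(l+1)l\big)^n\le(11l^2)^n .$$

If $f=\sum_ic_ix^{t_i}$ and $g=\sum_ic_i'x^{t_i'}$ have the same label, then

$$|g(x)-f(x)|\le\sum_i|c_i'-c_i|\,x^{t_i'}+\sum_i|c_i|\,|x^{t_i'}-x^{t_i}|\le\frac{MB_0}{l}+\sum_i|c_i|\,w_{j_i}(x).$$

The last expression does not depend on $g$, and its mean is at most $2MB_0/l$. ∎

One exponential moment now controls all the classes simultaneously.

**Lemma 2.** *Assume (2.1), and put $\eta=\theta/(16B^2)$ and*

$$\Delta=\sup_{n\ge1}\ \sup_{g\in\mathcal H_n}\big[(1-\theta)D(g)-D_{\boldsymbol z}(g)-p(n)\big].$$

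*Then $\mathbb E\,e^{\eta l\Delta}\le1$.*

**Proof.** For $f\in\mathcal H_n$ we have $|\eta L_f|\le1/4$. Since $e^u\le1+u+u^2$ for $|u|\le1$, (2.2) gives

$$\mathbb E\,e^{\pm\eta L_f}\le1+\eta(\theta\pm1)D(f). \tag{3.1}$$

Fix a cell $C$, and let $G(z)=\sup_{g\in C}e^{-\eta L_g(z)}$ and $d=\sup_{g\in C}D(g)$. For each $f\in C$, the mean value theorem and (2.2) give

$$G\le e^{-\eta L_f}+4B\eta\,e^{1/4}\sup_{g\in C}|g-f| .$$

Take expectations, apply (3.1) and Lemma 1, and let $D(f)$ approach $d$. Since $e^{1/4}/2<\log2$,

$$\mathbb EG\le1-\eta(1-\theta)d+\frac{e^{1/4}\theta}{2l}\le2^{1/l}e^{-\eta(1-\theta)d}.$$

By independence,

$$\mathbb E\sup_{g\in C}e^{\eta l[(1-\theta)D(g)-D_{\boldsymbol z}(g)]}\le e^{\eta l(1-\theta)d}\;\mathbb E\prod_{i=1}^lG(z_i)\le2 .$$

Condition (2.1) says that $e^{-\eta lp(n)}\le(36l^2)^{-n}$. Summing over all cells of all classes yields

$$\mathbb E\,e^{\eta l\Delta}\le2\sum_{n\ge1}\Big(\frac{11}{36}\Big)^n=\frac{22}{25}<1 .\qquad∎$$

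## 4. Approximation error

We consider targets of the form

$$f_\rho(x)=\int_{[T_1,T_2]}x^t\,d\mu(t),\qquad\|\mu\|\le M, \tag{4.1}$$

where $\mu$ is a signed measure and $\|\mu\|$ is its total variation. This includes integrable densities and Stieltjes integrals against functions of bounded variation.

As $M$ varies, these targets form a dense subspace of $\mathcal C[a,b]$. Indeed, for every $k\ge0$ their closure contains the uniform limit

$$x^{T_1}(\log x)^k=\lim_{h\downarrow0}x^{T_1}\big((x^h-1)/h\big)^k,$$

so the Weierstrass theorem applies in the variable $\log x$.

**Lemma 3.** *Under (4.1), for every $n$ there is $f\in\mathcal H_n$ with*

$$\|f-f_\rho\|_\infty\le\frac{MB_0}{2n}\min\{1,\,B_1(T_2-T_1)\}.$$

*In particular, $A_n\le B^2/(4n^2)$.*

**Proof.** Cut $[T_1,T_2]$ at quantiles $T_1=\tau_0\le\dots\le\tau_{2n}=T_2$ of $|\mu|$ into $2n$ pieces of equal mass, sharing any atom at a cut point among the pieces that meet there. This gives $\mu=\sum_{j=1}^{2n}\mu_j$, where $\mu_j$ is supported on $[\tau_{j-1},\tau_j]$ and $\|\mu_j\|\le M/(2n)$.

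Move $\mu_{2i-1}$ and $\mu_{2i}$ to their common endpoint. That is, set

$$c_i=(\mu_{2i-1}+\mu_{2i})([T_1,T_2]),\qquad f(x)=\sum_{i=1}^nc_ix^{\tau_{2i-1}}.$$

Then $f\in\mathcal H_n$, and by (2.3),

$$|f(x)-f_\rho(x)|\le\frac{M}{2n}\sum_{j=1}^{2n}|x^{\tau_j}-x^{\tau_{j-1}}|=\frac{M}{2n}\,|x^{T_2}-x^{T_1}| .$$

The last factor is at most $B_0$. By the mean value theorem, it is also at most $B_0B_1(T_2-T_1)$. ∎

## 5. Structural risk

**Theorem 4.** *In the setting of Section 2, let $l\ge1$ and $\theta\in(0,1)$, and let the penalty satisfy (2.1).*

*(i) The selected model satisfies*

$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f_\rho)\le\frac1{1-\theta}\min_{n\ge1}\big[A_n+p(n)\big].$$

*(ii) For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E(\hat f)-\mathcal E(f_\rho)\le\frac1{1-\theta}\Big(\min_{n\ge1}\big[(1+\theta)A_n+p(n)\big]+\frac{32B^2\log(2/\delta)}{\theta l}\Big).$$

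*(iii) Write $\varepsilon=\log(6l)/l$. If (4.1) holds and $p(n)\le\kappa n\varepsilon$ for all $n$, with $\kappa$ a constant, then*

$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f_\rho)\le\frac{(B^2/4+\kappa)\,\varepsilon^{2/3}+\kappa\varepsilon}{1-\theta}.$$

**Proof.** Fix $n$ and $f\in\mathcal H_n$ with $D(f)=A_n$. The definitions of $\Delta$ and $\hat f$ give

$$(1-\theta)D(\hat f)\le D_{\boldsymbol z}(\hat f)+p(\hat n)+\Delta\le D_{\boldsymbol z}(f)+p(n)+\Delta. \tag{5.1}$$

Here $\mathbb ED_{\boldsymbol z}(f)=A_n$, while $\mathbb E\Delta\le0$ by Lemma 2 and the inequality $u\le e^u-1$. This proves (i).

For (ii), take the deterministic $n$ attaining the minimum there, and let $\Delta'=D_{\boldsymbol z}(f)-(1+\theta)A_n$. By (3.1) and independence, $\mathbb Ee^{\eta l\Delta'}\le1$. By Markov's inequality, each of $\Delta$ and $\Delta'$ exceeds $\log(2/\delta)/(\eta l)$ with probability at most $\delta/2$. Substituting in (5.1) proves (ii).

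Part (iii) follows from (i) and Lemma 3 with $n=\lceil\varepsilon^{-1/3}\rceil$. ∎

For example, take $\theta=1/2$ and $p(n)=64B^2n\log(6l)/l$. The expected excess risk is then at most $2\min_n[A_n+p(n)]$, with no remainder term. Under (4.1) it is $O\big(B^2(\log l/l)^{2/3}\big)$, with an absolute implied constant.

The following two remarks are consequences of the argument and are not needed for the theorem.

**Remark 5 (a fixed class).** Inequality (5.1) also holds with $(\hat f_n,n)$ in place of $(\hat f,\hat n)$. Take equality in (2.1) and use $D\le4B^2$ to get

$$\mathbb ED(\hat f_n)-A_n\le4B^2\theta+32B^2n\varepsilon/\theta .$$

The choice $\theta=\sqrt{8n\varepsilon}$ bounds the expected estimation error in $\mathcal H_n$ by $23B^2\sqrt{n\log(6l)/l}$. If $8n\varepsilon\ge1$, this bound is trivial.

**Remark 6 (a faster rate for a fixed range).** Under the assumptions of (iii), the same estimator has expected excess risk $O(\log^2l/l)$, if the constant may also depend on $\lambda=B_1(T_2-T_1)$.

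To see this, let $n\ge2$ and $v(t)=(1,t,\dots,t^{n-2})\in\mathbb R^{n-1}$. The vector $\int v\,d\mu$ lies in the convex hull of the compact set $\{\pm Mv(t):t\in[T_1,T_2]\}$. By Carathéodory's theorem, it is a convex combination of $n$ points of that set. Thus some measure $\nu$ supported on at most $n$ points, with $\|\nu\|\le M$, has the same moments as $\mu$ up to degree $n-2$. Taylor's formula for $t\mapsto x^t$ at $T_1$ then gives

$$\sqrt{A_n}\le\sup_x\Big|\int x^t\,d(\mu-\nu)(t)\Big|\le\frac{2B\lambda^{n-1}}{(n-1)!}.$$

Now apply (i) with $n=\lceil\log l\rceil+2$.

## 6. Conclusions

For bounded least squares regression over the classes $\mathcal H_n$, the SRM bound follows from the identity (2.3), a count of labels and the inequality $e^u\le1+u+u^2$. The same identity gives uniform approximation at rate $1/n$ for the targets (4.1). We have not optimized the constants. We have also not determined whether the factor $\log l$ in the penalty can be reduced while keeping the constants dependent only on $B$ and $\theta$.

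## Appendix. The pseudo-dimension

For completeness we also recover the equality of pseudo-dimensions announced by Lei et al. (2014). The upper bound is the familiar zero-counting argument, used for sparse polynomials by Karpinski and Werther (1993).

A class *shatters* points $x_1,\dots,x_m$ if there are thresholds $r_j$ such that every subset of $\{1,\dots,m\}$ equals $\{j:f(x_j)>r_j\}$ for some member $f$. Its pseudo-dimension is the largest such $m$.

**Proposition 7.** *The following classes have pseudo-dimension $2n$: the class $\mathcal H_n$ on $[a,b]$, the fractional polynomials with at most $n$ terms on $(0,\infty)$, and the ordinary polynomials with at most $n$ terms on $(0,\infty)$.*

**Proof.** We use a classical zero count. A nonempty sum $\sum_iP_i(\log x)x^{t_i}$, with distinct $t_i$ and nonzero polynomials $P_i$, has fewer than $N=\sum_i(1+\deg P_i)$ positive zeros. This is clear for $N=1$. For $N>1$, divide by $x^{t_1}$ and apply $x\,d/dx$. The result has the same form with $N-1$ in place of $N$, so Rolle's theorem completes the induction.

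Suppose $2n+1$ points were shattered, and list them in increasing order. Let $f$ and $g$ realize the two alternating patterns. Then $f-g$ is a nonzero sum of at most $2n$ powers with at least $2n$ positive zeros, a contradiction.

Conversely, fix distinct $x_1,\dots,x_{2n}\in[a,b]$ and consider the map

$$(c,t)\longmapsto\Big(\sum_{i=1}^nc_ix_j^{t_i}\Big)_{j=1}^{2n}.$$

Choose a point with distinct $t_i\in(T_1,T_2)$, nonzero $c_i$ and $\sum_i|c_i|<M$. A nonzero vector $(\alpha,\beta)$ in the kernel of the Jacobian there would give a sum $\sum_i(\alpha_i+\beta_ic_i\log x)x^{t_i}$ with $2n$ zeros, which is impossible. By the inverse function theorem, the image of the admissible parameters contains a cube. Using its center as the thresholds, $\mathcal H_n$ realizes all $2^{2n}$ patterns with strict inequalities.

For ordinary polynomials, apply this with $[T_1,T_2]=[1,2]$. Perturb the finitely many exponents involved to positive rationals with a common denominator $q$, preserving the strict inequalities. The substitution $x=u^q$ gives polynomials with at most $n$ terms that shatter the points $x_j^{1/q}$. ∎
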